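# A Cube-Root Accuracy Limit for Direct Search on a Smoothed ℓ∞ Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing an exact ℓ∞ penalty function allows a derivative-free method to approach Karush–Kuhn–Tucker points using finitely many search directions. We study how much of this property survives worst-case evaluation errors of size $\xi$. For every finite set of directions and small $\xi$, we construct a linear program with a feasible starting point whose objective gap is of order $\xi^{1/3}$. No step from this point along those directions lowers the computed smoothed penalty, whatever the step length and the smoothing parameter. The penalty parameter is fixed in this example. A second example lets both parameters vary, with a bounded product, and leaves a constraint violation of the same order. Both examples apply to the algorithm DeFCon of Liuzzi and Lucidi. We also bound from below the number of directions needed for higher accuracy.

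For a fixed penalty parameter and bounded derivatives on a box, we prove matching upper bounds on a standard criticality measure. With $n$ variables and at most $m$ constraints, $m\ge 4n^2$, the best accuracy that descent along the coordinates can guarantee as $\xi\to0$ is $(\xi\ln m)^{1/3}$, up to factors independent of $n$ and $m$. For fixed $n$, the bound on the number of directions is sharp as well.

**Key words:** derivative-free optimization, exact penalty functions, smoothing, noisy evaluations, lower bounds

**AMS subject classifications:** 65K05, 90C30, 90C56, 90C60

## 1. Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\qquad x\in X=[-1,1]^n,\tag{1}$$

where $n\ge2$ and the functions $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. Only function values are available, and they carry errors of size $\xi$.

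A search along finitely many directions can stop at a non-stationary point of a nonsmooth function. The classical example is due to Dennis and Woods [3]; see also [7]. In [8], Liuzzi and Lucidi avoid this failure for an exact ℓ∞ penalty function. Their algorithm DeFCon combines exponential smoothing [1], the minimax method of [9] and a rule for updating the penalty parameter. Their analysis assumes exact values. Their application uses an ODE solver with tolerances between $10^{-3}$ and $10^{-6}$, which raises the question of what accuracy the approach can guarantee.

In [11] and [5], the limiting accuracy of direct search under bounded errors is estimated. For smooth objectives the natural scale of the gradient norm is $\xi^{1/2}$.

In [6], direct search with smoothing is shown to reach accuracy $\tau$ in $O(\tau^{-3}|\log\tau|)$ iterations, for exact values.

In [15], [14] and [10], limits on the admissible error are proved for general zeroth-order convex optimization. Those limits express a lack of information. They cannot give more than order $\xi$ for a linear objective in fixed dimension, since $n+1$ values determine it to that order.

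The exponent $1/3$ is easy to guess as an upper bound. A smoothing parameter $\mu$ introduces a bias $\mu\ln(m+1)$ and a curvature of order $1/\mu$ [13]. With that curvature, errors hide gradients smaller than $(\xi/\mu)^{1/2}$, and the two effects balance at $(\xi\ln m)^{1/3}$. This argument treats one value of $\mu$ at a time. It does not exclude that a method which varies $\mu$, perhaps in both directions, does better. Our main construction is a single point that traps the search *for all values of $\mu$ at once*. The results are as follows.

- **Optimality.** Fix the penalty parameter and let $\xi$ be small. There is a linear program with $2(n-1)(M+1)-1$ constraints on which descent along the coordinates cannot leave a feasible point with objective gap at least $\frac18(\xi\ln(M+1))^{1/3}$ (Proposition 4.1).
- **Number of directions.** Improving this accuracy by a factor $K^{1/3}$, down to order $\xi\ln(M+1)$, requires more than $(1+K/(n-1))^{(n-1)/2}$ directions. A method that chooses directions freely from accept/reject answers needs as many trials, with probability at least $1/2$. This number is at least $2^{K/2}$ when $K\le n-1$.
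- **Feasibility.** If the penalty parameter may also vary, with the product of the two parameters bounded, the same bounds hold for the constraint violation (Proposition 4.2).
- **Sharpness.** For a fixed penalty parameter and bounded derivatives, a simple direct search attains these orders in a criticality measure, also on nonconvex problems (Proposition 5.2). On strongly convex problems the sharp orders are $\xi^{1/2}$ for the gap and $\xi^{1/4}$ for the distance to the minimizer (Proposition 5.3).

We know of no earlier accuracy lower bound that holds for every smoothing schedule. Two devices in the proof are borrowed. Hiding a narrow cone in a random direction is standard in oracle complexity [12]. Repeating constraints to distort a merit function was used for interior point methods in [4].

Section 2 defines the methods under study. Section 3 contains the basic estimates, Section 4 the lower bounds and Section 5 the upper bounds. Section 6 discusses the scope of the results.

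## 2. Descent methods on the smoothed penalty function

### 2.1. Definitions and assumptions

Norms are Euclidean unless marked otherwise. Given a barrier level $\alpha>0$, common to all constraints, and a penalty parameter $\epsilon>0$, put

$$\psi(z)=\frac z\epsilon+\frac z{\alpha-z}\quad(z<\alpha),\qquad \psi(z)=+\infty\quad(z\ge\alpha).$$

The function $\psi$ is convex, vanishes at $0$ and maps $(-\infty,\alpha)$ increasingly onto $\mathbb R$. Its derivative is $\psi'(z)=1/\epsilon+\alpha/(\alpha-z)^2$. Let $h_0=f$ and $h_i=f+\psi(g_i)$ for $i=1,\dots,m$. The penalty function of [8] and its smoothing are

$$Z(x)=\max_{0\le i\le m}h_i(x),\qquad Z_\mu(x)=\mu\ln\sum_{i=0}^m\exp\big(h_i(x)/\mu\big).$$

They satisfy $Z\le Z_\mu\le Z+\mu\ln(m+1)$. We write $\tilde f,\tilde g$ for the computed values, and $\tilde h_i,\tilde Z_\mu$ for the quantities formed from them.

Two hypotheses on the problem are made in [8]. The first is that the closure of $\{x\in X: g(x)<\alpha\}$ is compact, which is automatic here. The second is that, at each point of this closure, some direction feasible for $X$ is a strict descent direction for all active or violated $g_i$. For affine $g$ this holds whenever there is a *Slater point*, that is, a point $\hat x\in X$ with $g(\hat x)<0$: take the direction $\hat x-x$.

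We use the usual criticality measure for composite problems (see [2]),

$$\chi(x)=Z(x)-\min\Big\{\max_i\big(h_i(x)+\nabla h_i(x)^\top p\big):\ \|p\|\le1,\ x+p\in X\Big\}.\tag{2}$$

It vanishes exactly at the stationary points of $Z$ on $X$.

### 2.2. Two classes of methods

A *trial* at the current point $x$ consists of parameters $\mu,\epsilon>0$, a margin $\varrho\ge0$ and a point $y\in X$. It *succeeds* if

$$\tilde Z_\mu(y)<\tilde Z_\mu(x)-\varrho,$$

where both sides use the same $\mu$ and $\epsilon$.

**Definition 2.1.** A *descent method* performs trials and does not leave its starting point before one of them succeeds. We distinguish two classes by their behavior up to the first success.

- A *$D$-method* uses only trial points $x+ad$ with $a\ge0$ and $d$ in a finite set $D$ given in advance. It may have any information about the problem.
- A *comparison method* may use any trial points and may be randomized. Its only information on $f$ and $g$ consists of the computed values at the starting point and the outcomes of its trials.

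Neither class restricts the step lengths or the way in which $\mu$ is chosen.

DeFCon, with directions taken from a finite set fixed in advance, belongs to both classes. Its expansion step is called only after a success, and before the first success a restart does not change the point. It never increases $\mu$ or $\epsilon$, and it changes $\epsilon$ only at infeasible points.

## 3. A family of valleys and preliminary results

Let $k=n-1$, let $M\ge1$ be an integer, and let $K,\xi>0$. For a unit vector $v$, choose an orthonormal basis $b_1,\dots,b_k$ of $v^\perp$. Use the coordinates $u=v^\top x$ and $t_j=b_j^\top x$, and define

$$C(v)=\big\{x:\ u>\sqrt{K/k}\,\|t\|\big\},\qquad N_K=(1+K/k)^{k/2},\qquad \eta(x)=\min\{\xi,\|x\|\}.$$

The function $\eta$ will be the evaluation error. It is continuous and does not depend on $v$.

Given $\sigma,s>0$, $\rho\ge1/2$ and $0\le\omega\le1$, consider the following $2k(M+1)$ affine functions $\ell_i$, where $j=1,\dots,k$:

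$$\begin{aligned}&\text{first group:}&&\pm t_j-\sigma u,\\ &\text{second group:}&&\pm\rho\, t_j+\omega\sigma u/M-s,\quad\text{each repeated }M\text{ times}.\end{aligned}\tag{3}$$

Put $\Lambda_\mu=\mu\ln\sum_i\exp(\ell_i/\mu)$.

The idea is easiest to see for $\omega=1$. The first group forms a valley that descends along $v$ with slope $\sigma$. For small $\mu$, the valley is too narrow for a step outside $C(v)$ to gain much. For large $\mu$, the second group, which is inactive at the origin, acquires enough weight to cancel the slope. The next lemma shows that no intermediate value of $\mu$ avoids both effects.

**Lemma 3.1.** *Suppose that*

$$\sigma\le1,\qquad 4\sigma^2K\le1,\qquad 8\sigma^2sK\le\xi\ln(M+1).\tag{4}$$

*Then, for every $\mu>0$ with $\mu(1-\omega)^2\le s$,*

$$\Lambda_\mu(x)+\eta(x)\ge\Lambda_\mu(0)\qquad\text{for all }x\in\mathbb R^n\setminus C(v).\tag{5}$$

*In particular, if $\omega=1$, then (5) holds for all $\mu>0$.*

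**Proof.** Put $z=\|t\|/(2\mu\sqrt k)$. The function $a\mapsto\cosh\sqrt a$ is convex on $[0,\infty)$, because its power series has positive coefficients. Hence $\sum_j\cosh(t_j/(2\mu))\ge k\cosh z$. In both groups the coefficient of $t_j$ is at least $1/2$ in absolute value, so

$$\Lambda_\mu(x)\ge\mu\ln(2k)+\mu\ln\cosh z+\varphi(u),\qquad \varphi(u)=\mu\ln\Big(e^{-\sigma u/\mu}+Me^{(\omega\sigma u/M-s)/\mu}\Big),$$

with equality at $x=0$. The function $\varphi$ is convex. Writing $\zeta=s/\mu$, we have

$$\varphi'(0)=-\sigma w,\qquad w=\frac{1-\omega e^{-\zeta}}{1+Me^{-\zeta}}\in(0,1).$$

Therefore

$$\Lambda_\mu(x)-\Lambda_\mu(0)\ge\mu\ln\cosh z-\sigma wu.\tag{6}$$

The right side is at least $-\|x\|$. It remains to show that it is at least $-\xi$ when $x\notin C(v)$.

For such $x$ we have $\sigma wu\le\mu\beta z$, where $\beta=2\sigma w\sqrt K<1$. Write

$$\cosh z=\frac{1+\beta}2\cdot\frac{e^z}{1+\beta}+\frac{1-\beta}2\cdot\frac{e^{-z}}{1-\beta}.$$

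Concavity of the logarithm and the inequalities $\ln(1\pm\beta)\le\pm\beta$ give $\ln\cosh z\ge\beta z-\beta^2$. So the right side of (6) is at least

$$-\mu\beta^2=-4\sigma^2sK\,\frac{w^2}\zeta .$$

By (4), it suffices to prove that $w^2/\zeta\le2/\ln(M+1)$. If $\zeta\ge\frac12\ln(M+1)$, this follows from $w<1$. Otherwise

$$1+Me^{-\zeta}\ge(M+1)e^{-\zeta}\ge\sqrt{M+1},\qquad 1-\omega e^{-\zeta}\le(1-e^{-\zeta})+(1-\omega)\le2\sqrt\zeta .$$

The last step uses $1-e^{-\zeta}\le\min\{1,\zeta\}$ and $(1-\omega)^2\le\zeta$. Thus $w^2/\zeta\le4/(M+1)\le2/\ln(M+1)$. □

**Lemma 3.2.** *If $v$ is uniform on the unit sphere and $y\in\mathbb R^n$ is fixed, then $y\in C(v)$ with probability at most $1/(2N_K)$.*

**Proof.** We may assume $y\ne0$. The angle $\theta$ between $y$ and $v$ has density proportional to $\sin^{k-1}\theta$ on $[0,\pi]$. The event is $\theta<\theta_0$, where $\theta_0<\pi/2$ and $\sin^k\theta_0=1/N_K$. Substitute $\sin\theta=\sin\theta_0\sin\gamma$. Since $\cos\theta\ge\cos\gamma$,

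$$\int_0^{\theta_0}\sin^{k-1}\theta\,d\theta\le\sin^k\theta_0\int_0^{\pi/2}\sin^{k-1}\gamma\,d\gamma .$$

The last integral is half of the total mass. □

## 4. Lower bounds

In this section the accuracy $\tau$ and the number $K$ are related by

$$K=\frac{\xi\ln(M+1)}{(8\tau)^3},\qquad\text{where}\quad \tfrac18\,\xi\ln(M+1)\le\tau\le\tfrac14 .\tag{7}$$

Then (4) holds for $\sigma=4\tau$ and every $s\le4\tau$. For any fixed $K$, the range in (7) is respected once $\xi$ is small. All methods start at the origin.

### 4.1. A feasible point that cannot be left

**Proposition 4.1.** *Let $\epsilon,\alpha>0$, and assume (7) and $\tau\le\alpha/(4\epsilon)$. There is a family of linear programs (1), with $m=2(n-1)(M+1)-1$, each of which has these properties:*

*(i) it has a Slater point, and the origin is feasible;*

*(ii) it has a unique solution $x^\star$, which is also the only stationary point of $Z$;*

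*(iii) $f(0)-f(x^\star)\ge\tau$, $\chi(0)\ge\tau$ and $\|x^\star\|\ge1/4$.*

*Let $\tilde f=f+\eta$ and $\tilde g=g$. Consider descent methods that keep the given $\epsilon$ at feasible points and choose $\mu$ arbitrarily.*

*(a) If $|D|\le N_K$, there is a member of the family on which no $D$-method ever moves. For $D=\{\pm e_1,\dots,\pm e_n\}$, the same holds whenever $K\ge1$.*

*(b) For every comparison method, there is a member on which its first $\lfloor N_K\rfloor$ trials all fail with probability at least $1/2$.*

**Proof.** *Construction.* Take (3) with $\sigma=s=4\tau$, $\rho=1/2$ and $\omega=1$. Number the functions $\ell_0,\dots,\ell_m$, in the same way for all $v$, with $\ell_0=t_1-\sigma u$. Let $c<0$ solve $\psi(c)=-s$. Put $c_i=0$ in the first group and $c_i=c$ in the second, so that $\psi(c_i)=\ell_i(0)$. Define

$$f=\ell_0,\qquad g_i(x)=c_i+\frac{\ell_i(x)-\ell_i(0)-\ell_0(x)}{\psi'(c_i)},\quad i=1,\dots,m.\tag{8}$$

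The origin is feasible, and the computed values there do not depend on $v$. Each $h_i$ is convex, and its linearization at the origin is $\ell_i$. Hence

$$h_i\ge\ell_i,\qquad h_i(0)=\ell_i(0).\tag{9}$$

*Properties (i)–(iii).* Let $s'=|c|\psi'(c)$. We have

$$s=\frac{|c|}\epsilon+\frac{|c|}{\alpha+|c|},\qquad s'=\frac{|c|}\epsilon+\frac{\alpha|c|}{(\alpha+|c|)^2}.$$

Since $|c|\le\epsilon s\le\alpha$, it follows that $s/2\le s'\le s$. Let $\ell_i'$ be the functions (3) with $s'$ in place of $s$. Then

$$\psi'(c_i)\,g_i=\ell_i'-\ell_0 .\tag{10}$$

For $i\ge1$ we have $\ell_i'(b_1)\le1/2<1=\ell_0(b_1)$, so $b_1$ is a Slater point.

If $g_i(x)\le0$, then $\ell_i'(x)\le\ell_0(x)\le Z(x)$. If $g_i(x)>0$, then $\psi(g_i(x))\ge\psi'(0)g_i(x)\ge\psi'(c_i)g_i(x)$, so $\ell'_i(x)\le h_i(x)$. Consequently

$$Z(x)\ge\max_i\ell_i'(x)=\max\Big\{\|t\|_\infty-\sigma u,\ \tfrac12\|t\|_\infty+\sigma u/M-s'\Big\}.$$

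The right side has the unique minimizer

$$x^\star=u^\star v,\qquad u^\star=\frac{s'M}{\sigma(M+1)}\in[\tfrac14,1).$$

All the $\ell_i'$ coincide at $x^\star$. By (10), $g(x^\star)=0$, and so

$$Z(x^\star)=f(x^\star)=\max_i\ell'_i(x^\star)=-\sigma u^\star\le-\tau .$$

Thus $x^\star$ is the unique minimizer of the convex function $Z$. It is also the unique solution of (1), since $Z=f$ on the feasible set. Taking $p=x^\star$ in (2) and using $\ell_i\le\ell'_i$ gives $\chi(0)\ge\tau$.

*Assertions (a) and (b).* By (9) and Lemma 3.1, for all $\mu>0$ and $y\in X\setminus C(v)$,

$$\tilde Z_\mu(y)=Z_\mu(y)+\eta(y)\ge\Lambda_\mu(y)+\eta(y)\ge\Lambda_\mu(0)=\tilde Z_\mu(0).\tag{11}$$

So every trial outside the cone $C(v)$ fails.

If $|D|\le N_K$, Lemma 3.2 and the union bound give a vector $v$ with $D\cap C(v)=\emptyset$. For the coordinate directions, take $v=(1,\dots,1)^\top/\sqrt n$. Each of them has $u\le1/\sqrt n$ and $\|t\|=\sqrt{k/n}$, so it lies outside $C(v)$ when $K\ge1$. This proves (a).

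For (b), fix the random seed of the method and answer "failure" to its first $\lfloor N_K\rfloor$ trials. The resulting trial points do not depend on $v$. For uniform $v$, they all lie outside $C(v)$ with probability at least $1/2$. In that event (11) shows that the answers were the true ones. Averaging over the seed and applying Fubini's theorem yields a single $v$ for which the event has probability at least $1/2$. □

By (ii), the given penalty parameter is already exact, so the failure is not caused by too weak a penalty. For $n=2$ and $M=1$ the example has three constraints besides the bounds, and none is repeated. We add four remarks.

*The data permit much higher accuracy.* Evaluations at $0,e_1,\dots,e_n$ give $g$ exactly and each coefficient of $f$ to within $2\xi$. Solving the estimated linear program gives a feasible point with gap at most $4n\xi$.

*A safeguard against errors has the same effect as the errors.* By (11), the exact decrease outside $C(v)$ is at most $\xi$. So (a) and (b) also hold with exact values for methods that always use a margin $\varrho\ge\xi$.

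*The starting point can be perturbed.* Let $V$ be the set of feasible points in a ball around the origin. It has nonempty interior. Take the ball so small that $\sqrt2\|x\|\le\xi/2$ and $h_i(x)-h_i(0)\le\xi/2$ on $V$ for all $i$. Since $\Lambda_\mu$ is $\sqrt2$-Lipschitz, for $x\in V$ and $p\notin C(v)$ we obtain

$$Z_\mu(x+p)\ge\Lambda_\mu(p)-\xi/2\ge Z_\mu(0)-3\xi/2\ge Z_\mu(x)-2\xi .$$

Hence, in case (a), if the error in $f$ is $0$ on $V$ and $2\xi$ elsewhere, no successful trial along $D$ leads out of $V$.

*The barrier curvature plays no role.* Replace the constraints in (8) by $g_i=\psi^{-1}(\ell_i-\ell_0)$. Then $g<\alpha$ everywhere, $h_i=\ell_i$ and $\|\nabla h_i\|\le\sqrt2$. Relation (9) still holds, and so do (a), (b) and $\chi(0)\ge\tau$. We use this variant for the comparison in Section 5.

### 4.2. An infeasible point that cannot be left

We now allow the penalty parameter to change at every trial.

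**Proposition 4.2.** *Assume (7) and $\tau\le\alpha/16$. There is a family of problems (1), with $f=0$ and $m=2(n-1)(M+1)$ affine constraints, each of which has a Slater point and satisfies $\max_ig_i(0)=\tau$. Let $\tilde f=0$ and $\tilde g_i=g_i+2\eta$, so that the errors are at most $2\xi$. Then assertions (a) and (b) of Proposition 4.1 hold for all descent methods whose trials satisfy*

$$\mu\epsilon\le\frac{\alpha^2}{32\tau}.\tag{12}$$

**Proof.** Take as constraint functions

$$\pm t_j-4\tau u+\tau,\qquad\text{and $M$ copies of each}\qquad\pm t_j+4\tau u/M-3\tau .$$

At the point $\frac M{M+1}v$ they all equal $\tau-4\tau M/(M+1)\le-\tau$. Their values at the origin are $\tau$ and $-3\tau$, for every $v$.

Fix $\mu$ and $\epsilon$ satisfying (12), and set

$$\sigma=4\tau,\qquad\rho=\omega=\frac{\psi'(-3\tau)}{\psi'(\tau)},\qquad s=\frac{\psi(\tau)-\psi(-3\tau)}{\psi'(\tau)},\qquad\nu=\frac\mu{\psi'(\tau)}.$$

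The formula for $\psi'$ gives

$$1\ge\omega\ge\Big(\frac{\alpha-\tau}{\alpha+3\tau}\Big)^2\ge1-\frac{8\tau}\alpha\ge\frac12 .$$

By convexity of $\psi$, $2\tau\le4\tau\omega\le s\le4\tau$. Moreover $\nu\le\mu\epsilon$, so

$$\nu(1-\omega)^2\le64\,\mu\epsilon\,\tau^2/\alpha^2\le2\tau\le s .$$

Thus Lemma 3.1 applies to the functions (3) with these parameters and with $\nu$ in place of $\mu$.

Bound $\psi$ from below by its tangent at $\tau$ for the first group and at $-3\tau$ for the second. Since $2\omega\ge1$, this gives

$$\psi(\tilde g_i(y))\ge\psi(\tau)+\psi'(\tau)\big(\ell_i(y)+\eta(y)\big),$$

with equality at $y=0$. For $y\notin C(v)$ it follows that

$$\sum_ie^{\psi(\tilde g_i(y))/\mu}\ \ge\ e^{\psi(\tau)/\mu}\,e^{(\Lambda_\nu(y)+\eta(y))/\nu}\ \ge\ e^{\psi(\tau)/\mu}\,e^{\Lambda_\nu(0)/\nu}=\sum_ie^{\psi(\tilde g_i(0))/\mu}.$$

As $\tilde f=0$, this means $\tilde Z_\mu(y)\ge\tilde Z_\mu(0)$. The proof ends as that of Proposition 4.1. □

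For any initial parameters, DeFCon satisfies (12) once $\tau$ is small. So reducing the penalty parameter, however often, does not remove the violation in case (a).

## 5. A derivative-free method and matching upper bounds

In this section $\epsilon$ is fixed. No convexity is assumed until Proposition 5.3.

**Assumption 1.** *On $X$ we have $g<\alpha$ and, for $i=0,\dots,m$,*
$$\|\nabla h_i\|\le G,\qquad\|\nabla^2h_i\|\le L,\qquad|\tilde h_i-h_i|\le\xi,$$
*where $0<\xi\le G/10$.*

It follows that $|\tilde Z_\mu-Z_\mu|\le\xi$ on $X$.

> **Threshold Search**
>
> **Data.** A point $x\in X$, a parameter $\mu\in(0,G]$, and a finite set $D$ of unit vectors that contains $\pm e_1,\dots,\pm e_n$.
>
> **Step 0.** Let $T$ be the set of the numbers $1,\frac12,\frac14,\dots$ that exceed $5\xi/G$.
>
> **Step 1.** Look for $d\in D$ and $a\in T$ such that $x+ad\in X$ and $\tilde Z_\mu(x+ad)<\tilde Z_\mu(x)-3\xi$. If there is no such pair, return $x$.
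>
> **Step 2.** Replace $x$ by $x+ad$ and go to Step 1.

This is both a $D$-method and a comparison method. Each move lowers $Z_\mu$ by more than $\xi$, and $Z_\mu$ varies by at most $2G\sqrt n$ on $X$. So the method stops after at most

$$|D|\,\big(1+2G\sqrt n/\xi\big)\log_2(G/\xi)$$

trials. Let $x$ be the returned point, and put

$$\lambda_i=e^{(h_i(x)-Z_\mu(x))/\mu},\qquad q=\nabla Z_\mu(x)=\sum_i\lambda_i\nabla h_i(x),$$

$$W(p)=\mu\ln\sum_i\lambda_i\,e^{\nabla h_i(x)^\top p/\mu},\qquad U(p)=W(p)+\tfrac L2\|p\|^2 .$$

The $\lambda_i$ sum to one. The function $W$ is convex, with $W(0)=0$, $\nabla W(0)=q$ and $\nabla^2W\preceq(G^2/\mu)I$. By Taylor's formula, $Z_\mu(x+p)-Z_\mu(x)\le U(p)$ whenever $x+p\in X$.

**Lemma 5.1.** *Under Assumption 1, the returned point has the following properties.*

*(i) If $d\in D$, $0\le a\le1$ and $x+ad\in X$, then $U(ad)\ge-10\xi$.*

*(ii) If $x+p\in X$, then $-q^\top p\le20n\xi+B\|p\|$, where*

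$$B=\sqrt{40G^2\xi/\mu}+\sqrt{20nL\xi}+20\sqrt n\,G\xi/\mu .$$

**Proof.** (i) If $a\le10\xi/G$, use $U(ad)\ge-Ga$. Otherwise $T$ contains a number $a'\in(a/2,a]$. The trial at $x+a'd$ failed, so $U(a'd)\ge-5\xi$. Convexity gives $U(a'd)\le(a'/a)U(ad)$, and the claim follows.

(ii) Put $\kappa_j=L/2+\mu^{-1}\sum_i\lambda_i(\partial_jh_i(x))^2$, so that $\sum_j\kappa_j\le nL/2+G^2/\mu$. For an index $j$ with $p_j\ne0$, take

$$d=\operatorname{sign}(p_j)e_j,\qquad a=\min\big\{|p_j|,\ \mu/G,\ \sqrt{10\xi/\kappa_j}\big\}\le1,$$

omitting the last entry if $\kappa_j=0$. Since $X$ is a box, $x+ad\in X$. We use (i), the inequality $e^z\le1+z+z^2$ for $|z|\le1$, and $\ln(1+z)\le z$. They give

$$-10\xi\le U(ad)\le a\,q^\top d+a^2\kappa_j\le a\,q^\top d+10\xi .$$

Therefore

$$-q_jp_j\le\frac{20\xi|p_j|}a\le20\xi+|p_j|\Big(\frac{20G\xi}\mu+\sqrt{40\xi\kappa_j}\Big).$$

Sum over $j$ and apply the Cauchy–Schwarz inequality. □

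For an integer $Q\ge1$, let $D_Q$ consist of the vectors $d/\|d\|$ with $d\in\mathbb Z^n$ and $\|d\|_\infty=Q$. This set contains the coordinate directions, and $|D_Q|\le2n(2Q+1)^{n-1}$. Define

$$\tau_Q=\big(G^2\xi\ln(m+1)/Q^2\big)^{1/3}.$$

Since $\xi\le G/10$, the choice $\mu=\tau_Q/\ln(m+1)$ satisfies $\mu\le G$. It gives $G^2\xi/\mu=Q^2\tau_Q^2$.

**Proposition 5.2.** *Let Assumption 1 hold.*

*(a) With the coordinate directions and $\mu=\tau_1/\ln(m+1)$, Threshold Search returns a point with*

$$\chi(x)\le8\tau_1+\sqrt{20nL\xi}+20\sqrt n\,\tau_1^2/G+20n\xi .$$

*(b) Let $Q\le G/(\xi\ln(m+1))$. With $D=D_Q$ and $\mu=\tau_Q/\ln(m+1)$, it returns a point with*

$$\chi(x)\le40n\big(\tau_Q+\sqrt{L\xi}+\xi\big).$$

**Proof.** We may assume $\chi(x)>0$. Let $p^\star\ne0$ attain the minimum in (2). Since $Z_\mu(x)\ge Z(x)$,

$$W(p^\star)\le-\chi(x)+\mu\ln(m+1).\tag{13}$$

(a) By convexity, $q^\top p^\star\le W(p^\star)$. So (13) and Lemma 5.1(ii) give $\chi(x)\le\tau_1+20n\xi+B$. Substitute $G^2\xi/\mu=\tau_1^2$ and note that $1+\sqrt{40}<8$.

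(b) Round each coordinate of $p^\star$ toward zero to a multiple of $\|p^\star\|_\infty/Q$, and call the result $p=p^\star+r$. Then $p$ is a positive multiple of an element of $D_Q$, with $\|p\|\le1$ and $\|r\|\le\sqrt n/Q$. Each coordinate of $p$ and of $-r$ lies between $0$ and the corresponding coordinate of $p^\star$. Hence $x+p$ and $x-r$ belong to $X$.

The restriction on $Q$ means that $Q\tau_Q\le G$. Lemma 5.1(ii), applied to $-r$, therefore gives

$$q^\top r\le20n\xi+\sqrt{40n}\,\tau_Q+n\sqrt{20L\xi}+20n\tau_Q .\tag{14}$$

Put $\kappa=nG^2/(Q^2\mu)+L/2$ and $a=\min\{1/2,\sqrt{10\xi/\kappa}\}$. By Lemma 5.1(i), convexity and the bound on $\nabla^2W$,

$$-10\xi\le U(ap)\le\tfrac12W(2ap^\star)+\tfrac12W(2ar)+\tfrac L2a^2\le aW(p^\star)+a\,q^\top r+a^2\kappa .$$

Together with (13) and $a^2\kappa\le10\xi$, this yields

$$\chi(x)\le\tau_Q+q^\top r+\frac{20\xi}a\le\tau_Q+q^\top r+40\xi+\sqrt{40n}\,\tau_Q+\sqrt{20L\xi}.$$

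Insert (14) and use $n\ge2$. □

We compare these bounds with the variant at the end of Section 4.1, which satisfies Assumption 1 with $G=\sqrt2$ and $L=0$.

First consider problems with at most $m$ constraints, where $m\ge4n^2$. The choice $M+1=\lfloor(m+1)/(2(n-1))\rfloor$ gives $\ln(M+1)\ge\frac14\ln m$. All terms in (a) except the first are $O(\xi^{1/2})$. Hence, for $G=\sqrt2$ and as $\xi\to0$, the smallest value of $\chi$ that descent along the coordinates can guarantee lies between two absolute multiples of $(\xi\ln m)^{1/3}$.

Next fix $n$, and let $C_n(\xi\ln(m+1)+\sqrt{L\xi})\le\tau\le\tau_1$ with $C_n$ sufficiently large. Part (b) applies with $Q=\lceil(120n\tau_1/\tau)^{3/2}\rceil$ and gives $\chi(x)\le\tau$. The number of directions used is

$$O\Big(\big(G^2\xi\ln(m+1)/\tau^3\big)^{(n-1)/2}\Big).$$

Where Proposition 4.1 also applies, this agrees with the lower bound $N_K$ up to a factor depending only on $n$.

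In parameter estimation, the distance to the solution often matters more than the objective value. By Proposition 4.1(iii), on linear programs this distance need not tend to zero with $\xi$. Under strong convexity its sharp order is $\xi^{1/4}$.

**Proposition 5.3.** *(a) Fix $n$, $D$, $\epsilon$ and $\alpha$. There is $c_0>0$ such that the following holds for all small $\xi$. Some problem (1), with affine constraints, a Slater point and $\nabla^2f=I$, has a feasible origin with*

$$f(0)-f(x^\star)\ge c_0\,\xi^{1/2},\qquad\|x^\star\|\ge c_0\,\xi^{1/4}.$$

*For $\tilde f=f+\eta$ and $\tilde g=g$, no $D$-method that keeps $\epsilon$ at feasible points leaves the origin.*

*(b) Let Assumption 1 hold, let $f-\frac12\|\cdot\|^2$ and the $g_i$ be convex, and let $\bar x$ minimize $Z$ on $X$. For small $\xi$, Threshold Search with $\mu=\sqrt\xi$ returns a point with*

$$Z(x)-Z(\bar x)=O(\xi^{1/2}),\qquad\|x-\bar x\|=O(\xi^{1/4}),$$

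*where the constants depend only on $n,m,G,L$.*

**Proof.** (a) Take $M=1$, a number $K$ with $N_K\ge|D|$, and $v$ with $D\cap C(v)=\emptyset$. Use (8) with $\sigma=(\xi\ln2/(8K))^{1/4}$ and $s=\sigma^2$, and add $\frac12\|x\|^2$ to $f$. For small $\xi$, (4) holds and $\epsilon s\le\alpha$. Relations (9)–(11) remain valid, so $b_1$ is a Slater point and the method does not move.

By (10) and $s'\ge s/2$, the point $\sigma v/4$ is feasible. Its objective value is $-7\sigma^2/32$. Every feasible point has $t_1\ge0$, and hence $f(x)\ge-\sigma\|x\|$. So the gap is at least $7\sigma^2/32$, and $\|x^\star\|\ge7\sigma/32$.

(b) Both $Z$ and $Z_\mu$ are strongly convex with modulus one. With $p=\bar x-x$, Lemma 5.1(ii) gives

$$\tfrac12\|p\|^2\le Z(x)-Z(\bar x)\le\mu\ln(m+1)-q^\top p-\tfrac12\|p\|^2\le\mu\ln(m+1)+20n\xi+\tfrac12B^2 .$$

For $\mu=\sqrt\xi$ we have $B=O(\xi^{1/4})$. □

The upper bounds of this section are proved for Threshold Search. We do not claim them for DeFCon.

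## 6. Conclusions

With exact values, smoothing removes the non-stationary points at which a search along finitely many directions can stop. With worst-case errors of size $\xi$, such points return at accuracy $\xi^{1/3}$, already on linear programs. No rule for the step lengths, the sufficient decrease or the smoothing parameter removes them, and improving the accuracy by a factor $(n-1)^{1/3}$ over coordinate search takes exponentially many directions.

The lower bounds have a definite scope. The starting point is part of each example. In Proposition 4.1 the constraints are scaled according to the given penalty parameter, and in Proposition 4.2 the feasible set is thin. The bounds do not cover methods that build directions from function values, use multiplier estimates in the merit function, or accept increases of the computed merit function. It remains open whether the exponent $1/3$ is still sharp when the gradients of the nearly active constraints are uniformly linearly independent.

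## References

[1] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[2] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011), pp. 1721–1739.

[3] J. E. Dennis Jr. and D. J. Woods, *Optimization on microcomputers: the Nelder–Mead simplex algorithm*, in New Computing Environments: Microcomputers in Large-Scale Computing, SIAM, Philadelphia, 1987, pp. 116–122.

[4] A. Deza, E. Nematollahi and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

[5] Y. Diouane, V. Kungurtsev, F. Rinaldi and D. Zeffiro, *Inexact direct-search methods for bilevel optimization problems*, arXiv:2307.09924.

[6] R. Garmanjani and L. N. Vicente, *Smoothing and worst-case complexity for direct-search methods in nonsmooth optimization*, IMA J. Numer. Anal., 33 (2013), pp. 1008–1028.

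[7] T. G. Kolda, R. M. Lewis and V. Torczon, *Optimization by direct search: new perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

[8] G. Liuzzi and S. Lucidi, *A derivative-free algorithm for inequality constrained nonlinear programming*, Report R. 659, IASI-CNR, Rome, 2007. Journal version: SIAM J. Optim., 20 (2009), pp. 1–29.

[9] G. Liuzzi, S. Lucidi and M. Sciandrone, *A derivative-free algorithm for linearly constrained finite minimax problems*, SIAM J. Optim., 16 (2006), pp. 1054–1075.

[10] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov, *Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions*, arXiv:2610.05517.

[11] S. Lucidi and M. Sciandrone, *A derivative-free algorithm for bound constrained optimization*, Comput. Optim. Appl., 21 (2002), pp. 119–142.

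[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005), pp. 127–152.

[14] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč and A. Gasnikov, *Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization*, arXiv:2306.16371.

[15] A. Risteski and Y. Li, *Algorithms and matching lower bounds for approximately-convex optimization*, in Advances in Neural Information Processing Systems 29, 2016.
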